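# Understanding the Convergence Time of Self-Predictive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning trains a representation to predict its own value at the next state. For a symmetric Markov chain, Tang et al. (2023) proved that the idealized dynamics never decreases a spectral objective, and later work described its limit points. We bound the time it needs to reach its limit from a random initialization, with no injected noise. Consider $n$ states, $k$ features and spectral gap $\gamma$. If all eigenvalues of the chain are at least $1/3$, then with probability $1-\delta$ the representation is $\varepsilon$-close to the optimal subspace after time
$$O\Big(\frac k\gamma\log\frac{n}{\gamma\delta}+\frac1\gamma\log\frac1\varepsilon\Big).$$
A lower bound of order $\gamma^{-1}\log(n/\varepsilon)$ shows that the dependence on $n$ and $\varepsilon$ is optimal. The guarantee extends to the discrete algorithm with an inverse-polynomial learning rate. For general symmetric chains, the signs of the eigenvalues of the initial predictor determine the limit. The time is again logarithmic in $n$, with a prefactor that depends only on $k$, the gaps and the smallest singular value of that predictor.

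## 1 Introduction

Many reinforcement learning (RL) agents learn their features by predicting future features. Tang et al. (2023) introduced a linear model of this procedure and connected it to spectral decomposition. Their main result (their Theorem 2) concerns a symmetric transition matrix $P^\pi$. It says that the trace objective
$$f(\Phi)=\|\Phi^\top P^\pi\Phi\|_F^2$$
does not decrease during learning, and that $f$ is maximized by the $k$ eigenvectors with the largest absolute eigenvalues. Senge (2026) recently reported that for almost every initialization, the limit is spanned by $p$ top and $k-p$ bottom eigenvectors, for some $p$.

Neither statement says how long learning takes. Every set of $k$ eigenvectors gives a critical point, so a trajectory may pass many saddles in turn. For general objectives, each saddle can steer the trajectory closer to the next one. Randomly initialized gradient descent then needs exponential time, although it converges almost surely (Du et al., 2017). Does this happen in self-predictive learning? Which $p$ is selected? Do the answers survive a finite learning rate? We make the following contributions.

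**The limit and a global time bound.** The predictor keeps its signature during learning, which identifies $p$. For symmetric chains with the relevant spectral gaps, we give an explicit bound on the convergence time (Theorem 1).

**Near-optimal time for lazy chains.** If all eigenvalues are at least $1/3$, the time is linear in $k$, nearly linear in $1/\gamma$ and logarithmic in $n$ (Theorem 2). We also give a lower bound (Proposition 1).

**Finite learning rate.** On the same chains, the discrete algorithm finds the optimal subspace in polynomially many iterations (Theorem 3). A change of prediction target brings every symmetric chain into this class.

## 2 Background

Fix a policy on $n$ states and write $A=P^\pi$ for its transition matrix. States are one-hot vectors, and a representation is a matrix $\Phi\in\mathbb R^{n\times k}$ with $1\le k<n$.

For vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. Derivatives of maps carry the induced operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\delta,\varepsilon\in(0,1/2)$.

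**Assumption 1 (Symmetric chain).** $A$ is symmetric. The first state $x$ is uniform, and the next state is $y\sim P^\pi(\cdot|x)$.

**Assumption 2 (Random initialization).** $\Phi_0$ is uniformly distributed among matrices with orthonormal columns.

Both assumptions are in force throughout. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $A$, and let $\gamma_j=\lambda_j-\lambda_{j+1}$. Let $J_{p,q}$ be the orthogonal projector onto the first $p$ and the last $q$ eigenvectors, and put $J_j=J_{j,0}$.

### 2.1 Self-predictive learning

The loss is $\mathbb E\|P^\top\Phi^\top x-\mathrm{sg}(\Phi^\top y)\|^2$, where $P\in\mathbb R^{k\times k}$ is the predictor and sg stops the gradient. Algorithm 1 of Tang et al. minimizes over $P$ and then takes a semi-gradient step in $\Phi$. With a factor $2/n$ absorbed into the learning rate $\eta$, it reads
$$P_i=(\Phi_i^\top\Phi_i)^{-1}\Phi_i^\top A\Phi_i,\qquad \Phi_{i+1}=\Phi_i+\eta\,(A\Phi_i-\Phi_iP_i)P_i^\top. \tag{1}$$
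Their analysis concerns the continuous-time version
$$P_t=\Phi_t^\top A\Phi_t,\qquad \dot\Phi_t=(I-\Phi_t\Phi_t^\top)A\Phi_tP_t. \tag{2}$$
This ODE preserves $\Phi_t^\top\Phi_t=I$, so $\Pi_t=\Phi_t\Phi_t^\top$ is the projector onto the learned subspace. We write $\theta_1(t)\ge\dots\ge\theta_k(t)$ for the eigenvalues of $P_t$.

## 3 Convergence time of self-predictive learning

All proofs are in the appendices.

### 3.1 Conservation of the predictor's signature

A symmetric matrix has *signature* $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues.

**Lemma 1.** Let $P_0$ have signature $(p,q)$ and smallest singular value at least $m>0$. Under (2), $P_t$ has signature $(p,q)$ for all $t$, every $|\theta_l(t)|$ is non-decreasing, and
$$\int_0^\infty\|(I-\Pi_t)A\Phi_t\|^2\,dt\le\frac k2\log\frac1m .$$

Since $f=\sum_l\theta_l^2$, the monotonicity found by Tang et al. holds term by term.

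### 3.2 A time bound for symmetric chains

**Theorem 1.** Let $p+q=k$ and $m,\gamma\in(0,1]$. Assume $\gamma_p\ge\gamma$ if $p>0$, and $\gamma_{n-q}\ge\gamma$ if $q>0$. Put
$$T=\Big(\frac{2k}{m\gamma}\Big)^{Ck/m^3}\log\frac n\delta .$$
Outside an event of probability at most $\delta$, the following holds. If $P_0$ has signature $(p,q)$ and $\sigma_{\min}(P_0)\ge m$, then
$$\|\Pi_t-J_{p,q}\|^2\le 2k\,e^{-m\gamma(t-T)}\qquad\text{for all }t\ge T.$$

For fixed $k$ and $m$, the time is polynomial in $1/\gamma$ and logarithmic in $n$. No other gaps are required.

**Corollary 1.**

1. If $\operatorname{rank}A\ge k$, then almost surely $P_0$ is invertible, and $\Pi_t\to J_{p,q}$ whenever the gaps belonging to its signature $(p,q)$ are positive.
2. Suppose $\gamma_k>0$ and the mean holding probability $\bar a=\operatorname{tr}(A)/n$ is positive. With probability at least $1-\delta-8k^2/(n\bar a^2)$, the bound of Theorem 1 holds with $(p,q)=(k,0)$, $m=\bar a/2$ and $\gamma=\min(\gamma_k,1)$.

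**Remarks on the limit.** In part 2, a large chain learns its $k$ algebraically largest eigenvalues, however negative the others are. When $-\lambda_n>\lambda_k$, it therefore misses the maximizer of $f$ with high probability. If $\bar a=0$, then $\sigma_{\min}(P_0)$ typically shrinks with $n$, and Theorem 1 does not give a logarithmic bound.

### 3.3 Near-optimal time for lazy chains

We call the chain *lazy* if $\lambda_n\ge1/3$. This holds, for example, when every state has holding probability at least $2/3$.

**Theorem 2.** Let the chain be lazy. Fix $j$ with $\gamma=\gamma_j>0$, and put
$$\kappa=\min(j,k),\qquad T=\frac{C\kappa}{\gamma}\log\frac{n}{\gamma\delta}.$$
With probability at least $1-\delta$,
$$\kappa-\operatorname{tr}(J_j\Pi_t)\le\tfrac12e^{-\gamma(t-T)/3}\qquad\text{for all }t\ge T.$$
In particular, for $j=k$ the representation converges to the maximizer of $f$, with $\|\Pi_t-J_k\|^2\le e^{-\gamma(t-T)/3}$.

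For $j<k$, the theorem says that the first $j$ eigenvectors are learned in a time that does not depend on $k$.

**Proposition 1.** For all $n\ge4k$ and $\gamma\in(0,2/3]$, there is a lazy chain with $\gamma_k=\gamma$ such that, with probability at least $1/2$,
$$\|\Pi_t-J_k\|^2>\varepsilon\qquad\text{for all }t<\frac1{2\gamma}\log\frac n{4\varepsilon}.$$

Theorem 2 is thus optimal up to a factor $O(k)$ whenever $1/\gamma$ and $1/\delta$ are at most polynomial in $n$.

**Remarks on the proof.** A trajectory that stalls for a long time must come exponentially close to a wrong projector that commutes with the target. We have to show that earlier saddles cannot focus much probability near such projectors.

The key is a quadratic form that is monotone along the adjoint of the linearized dynamics (Lemma 2). It implies that the endpoint of a stalled trajectory can be moved in an escaping direction while the *whole earlier trajectory* moves only polynomially more. For lazy chains, a change of variables then bounds the probability of being $\rho$-close to a wrong projector at time $s$ by $\mathrm{poly}(n,s,1/\delta)\,\rho$ (Proposition 2). The factor is polynomial in $s$, whereas Grönwall's inequality would give an exponential one.

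## 4 Extensions of the analysis

**Finite learning rate.** A direct comparison of (1) with (2) up to time $T$ requires $\eta\le e^{-CT}$, which is exponentially small in $k/\gamma$. Our argument applies to (1) itself, without re-orthonormalization, and needs only a polynomially small $\eta$.

**Theorem 3.** Let the chain be lazy, with $\gamma=\gamma_k>0$. There is an integer
$$T\le \frac C\gamma\Big(k\log\frac n{\gamma\delta}+\log\frac1\varepsilon\Big)$$
with the following property. If $1/\eta$ is an integer and $\eta\le(\gamma\delta\varepsilon/n)^{C}$, then with probability at least $1-\delta$ the iterates (1) satisfy $\|\Phi_{T/\eta}\Phi_{T/\eta}^\top-J_k\|^2\le\varepsilon$.

**No spectral gap.** Without a gap the optimal subspace is not unique, but the objective still approaches its maximum in polynomial time.

**Corollary 2.** For every lazy chain, with probability at least $1-\delta$, the solution of (2) satisfies
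$$f(\Phi_t)\ge\sum_{l\le k}\lambda_l^2-\varepsilon\qquad\text{for all }t\ge \frac{Ck^2n}{\varepsilon}\log\frac n{\varepsilon\delta}.$$

**Lazy prediction targets.** The learner can enforce laziness with the same samples. Replace the target by $\mathrm{sg}(\frac23\Phi^\top x+\frac13\Phi^\top y)$. This replaces $A$ by $(2I+A)/3$ in (1) and (2). The new chain is lazy, has the same eigenvectors, and has gaps $\gamma_j/3$. With this target, Theorems 2 and 3 give convergence to $J_k$ for *every* symmetric chain with $\gamma_k>0$.

## 5 Prior work

**Limits of self-predictive dynamics.** The model, its non-collapse property and the trace objective are due to Tang et al. (2023). Khetarpal et al. (2024) treat action-conditional predictors and ask when convergence to the maximizer can be guaranteed. Voelcker et al. (2024) show that non-leading invariant subspaces are unstable when the eigenvalues are positive.

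The closest result is that of Senge (2026, §10.37.5), described in the introduction, and we do not claim the general form of the limit as new. The statement reported there assumes no gaps, gives no time bound, and does not express $p$ in terms of the initialization. Our proofs do not use it.

**Related non-contrastive dynamics.** Arbel et al. (2026) prove convergence to equilibria and classify their stability for a regularized two-encoder flow. Dai et al. (2026, Appendix A.5) obtain a geometric rate for an idealized linear BYOL iteration whose span follows subspace iteration exactly. Neither result bounds the convergence time of (1) or (2).

**Subspace flows.** Removing the factor $P_t$ from (2) gives Oja's flow. Its span at time $t$ is that of $e^{tA}\Phi_0$, which makes a global analysis possible (Yan et al., 1994). In (2), each eigendirection of the predictor moves at its own speed, and that formula no longer holds.

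**Saddle points and transversality.** Lee et al. (2016) prove almost sure avoidance of strict saddles. Jin et al. (2017) obtain polynomial escape times by injecting noise. Our proof draws on three classical ideas: monotone quadratic forms along linearized dynamics (Lewowicz, 1980), the link between transversality and surjectivity of the linearized equation (Palmer, 1984), and the method of bounding a density by moving along a vector field, familiar from Malliavin calculus. The new ingredients are the forms in Lemma 2 and their use in a finite-time probability bound.

## 6 Conclusion

Random initialization alone lets self-predictive learning pass its saddle points quickly on lazy chains. On general symmetric chains we obtain an explicit time bound, but its prefactor is exponential in $k$ and in a power of $1/m$. We do not know whether this is necessary, or whether the factor $k$ in Theorem 2 can be removed. Non-symmetric chains and sampled updates are not covered by our results.

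## References

- M. Arbel, B. Terver and J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
- B. Dai, N. Li and D. Schuurmans. Spectral ghost in representation learning: A unified view from component analysis to self-supervised learning. arXiv:2601.20154, 2026.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
- K. Khetarpal et al. A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035, 2024.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- J. Lewowicz. Lyapunov functions and topological stability. J. Differential Equations 38, 1980.
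- K. J. Palmer. Exponential dichotomies and transversal homoclinic points. J. Differential Equations 55, 1984.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
- Y. Tang et al. Understanding self-predictive learning for reinforcement learning. ICML, 2023. arXiv:2212.03319.
- C. Voelcker, T. Kastner, I. Gilitschenski and A. Farahmand. When does self-prediction help? Understanding auxiliary tasks in reinforcement learning. arXiv:2406.17718, 2024.
- W.-Y. Yan, U. Helmke and J. B. Moore. Global analysis of Oja's flow for neural networks. IEEE Trans. Neural Networks 5, 1994.

# Appendices

## A Derivations of the auxiliary ODE systems

### A.1 A moving frame

Complete $\Phi_0$ to an orthogonal matrix $[\Phi_0,W_0]$ and let $\dot W=-\Phi P\Phi^\top AW$. Then $[\Phi_t,W_t]$ stays orthogonal. Define
$$R=W^\top A\Phi,\qquad B=W^\top AW,\qquad S=R^\top R .$$
In this frame $A$ has diagonal blocks $P,B$ and lower off-diagonal block $R$, all of operator norm at most 1. From $\dot\Phi=WRP$ and $\dot W=-\Phi PR^\top$ we get
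$$\dot P=SP+PS,\qquad \dot B=-2RPR^\top,\qquad \dot R=(BR-RP)P. \tag{3}$$

Let $\varphi_1,\dots,\varphi_k$ be an orthonormal basis of $\operatorname{ran}\Pi$ with $\Pi A\varphi_l=\theta_l\varphi_l$. Then
$$(I-\Pi)A\varphi_l=(A-\theta_l)\varphi_l,\qquad \sum_l\|(A-\theta_l)\varphi_l\|^2=\|R\|^2. \tag{4}$$

### A.2 Overlap with a spectral projector

Let $J$ be a spectral projector of $A$, and let $J^\perp=I-J$. Write its blocks as $M=\Phi^\top J\Phi$, $N=W^\top J\Phi$ and $\tilde M=W^\top JW$. From $J^2=J$,
$$N^\top N=M-M^2,\qquad NM+\tilde MN=N. \tag{5}$$
If $x_1\ge\dots\ge x_k$ are the eigenvalues of $M$, which lie in $[0,1]$, put
$$g=\operatorname{tr}(J\Pi)=\sum_ix_i,\qquad \omega=\|N\|^2=\|J\Pi J^\perp\|^2=\sum_ix_i(1-x_i).$$
Since $x(1-x)\ge\frac12\min(x,1-x)$, we have $\omega\ge\frac12\operatorname{dist}(g,\mathbb Z)$. By (2) and (4),
$$\dot g=2\sum_l\theta_l\,\varphi_l^\top J(A-\theta_l)\varphi_l=2\sum_l\theta_l\,\varphi_l^\top J^\perp(\theta_l-A)\varphi_l. \tag{6}$$

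Next, $\dot N=\tilde MRP-RPM$. The identity $AJ=JA$ gives $\tilde MR=RM+BN-NP$ and $MP-PM=R^\top N-N^\top R$. Hence
$$\dot N=\mathcal HN:=(BN-NP)P+R(R^\top N-N^\top R). \tag{7}$$
The linear operator $\mathcal H$ is self-adjoint and has norm at most 4. In particular $\dot\omega\ge-8\omega$.

### A.3 The time-one map and its adjoint

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, and let $\mathcal G\subset\mathbb S$ be the manifold of rank-$k$ projectors. For $\operatorname{dist}(X,\mathcal G)<1/4$, let $\operatorname{pr}(X)\in\mathcal G$ be the spectral projector for the eigenvalues above $1/2$. On this neighborhood define
$$\mathsf v(X)=(I-\Pi)AXA\Pi+\Pi AXA(I-\Pi),\qquad\Pi=\operatorname{pr}(X).$$
On $\mathcal G$, the equation $\dot\Pi=\mathsf v(\Pi)$ is (2). Since $\operatorname{tr}(X^i\mathsf v(X))=0$ for all $i\ge0$, the flow of $\mathsf v$ preserves eigenvalues, and hence the distance to $\mathcal G$. Let $F$ be its time-one map.

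The map $\operatorname{pr}$ is the Cauchy integral of the resolvent over the circle of radius $1/2$ about 1, where the resolvent has operator norm at most 4. The product rule and $\|XY\|\le\|X\|_{\rm op}\|Y\|$ therefore bound the first three derivatives of $\operatorname{pr}$ and $\mathsf v$ by absolute constants. By Grönwall's inequality, $\|DF\|,\|D^2F\|\le C$.

At $\Pi\in\mathcal G$, the tangent part of $Z\in\mathbb S$ is $W\Xi\Phi^\top+\Phi\Xi^\top W^\top$, with coordinate $\Xi=W^\top Z\Phi$. The normal part consists of the two diagonal blocks. We write
$$|Z|_\Pi=\|(I-\Pi)Z\Pi\|=\|\Xi\|.$$
On $\mathcal G$ we have $\dot\Pi=A\Pi A\Pi+\Pi A\Pi A-2\Pi A\Pi A\Pi$. Linearizing shows that a tangent variation with coordinate $\Delta$ satisfies
$$\dot\Delta=H\Delta:=(B\Delta-\Delta P)P+R(R^\top\Delta+\Delta^\top R).$$
Again $H$ is self-adjoint with norm at most 4.

Let $\tilde Z=DF(\Pi)^*Z$. We use two facts.

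- **(F1)** The tangent coordinate of $\tilde Z$ at $\Pi$ is obtained from that of $Z$ at $F(\Pi)$ by solving $\Xi'=H\Xi$ for one unit of time. Here and below, a prime denotes $-d/dt$. In particular $|Z|_{F(\Pi)}\le e^4|\tilde Z|_\Pi$.
- **(F2)** The norm of the normal part of $\tilde Z$ at $\Pi$ exceeds that of $Z$ at $F(\Pi)$ by at most $C|Z|_{F(\Pi)}$.

Indeed, $F$ preserves the distance to $\mathcal G$. So $DF(\Pi)$ maps tangent vectors to tangent vectors, and its normal-to-normal block is an isometry. Taking the adjoint of this block triangular map gives both facts.

### A.4 The discrete algorithm

Let $X^\dagger$ be the inverse of $X$ on the range of $\operatorname{pr}(X)$, extended by zero. It is a Cauchy integral over the same circle. For $X=\Phi\Phi^\top$, one step of (1) is $\Phi\mapsto(I+\eta V)\Phi$ with $V=(I-\operatorname{pr}(X))AXAX^\dagger$. Equivalently,
$$X\mapsto X+\eta\,\mathsf v(X)+\eta^2VXV^\top .$$
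Let $F_\eta$ be the composition of $1/\eta$ such steps, and put $F_0=F$.

One step differs from the time-$\eta$ flow of $\mathsf v$ by at most $Cn\eta^2$, both in value and in first derivative. Its first derivative has norm at most $1+C\eta$, and its second at most $C\eta$. For $\eta\le c/n$, the discrete Grönwall inequality gives, within distance $1/8$ of $\mathcal G$,
$$\|F_\eta-F\|+\|DF_\eta-DF\|\le Cn\eta,\qquad\|D^2F_\eta\|\le C.$$

For integers $t$, let $X_0=\Pi_0$, $X_{t+1}=F_\eta(X_t)$ and $\Pi_t=\operatorname{pr}(X_t)$. The distance to $\mathcal G$ grows by at most $Cn\eta$ per unit of time. So up to a horizon $T$, with $\zeta=CnT\eta$ assumed smaller than an absolute constant,
$$\|X_t-\Pi_t\|,\quad\|\Pi_{t+1}-F(\Pi_t)\|,\quad\|DF_\eta(X_t)-DF(\Pi_t)\|\ \le\ \zeta. \tag{8}$$
The ODE is the case $\eta=\zeta=0$.

## B Proofs of the theoretical results

### B.1 Proof of Lemma 1

Fix $s$ and solve $\dot U=SU$ with $U_s=I$. By (3), $P_t=U_tP_sU_t^\top$, so the signature is constant.

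Since $S\succeq0$, we have $\|U_t^{-1}\|_{\rm op}\le1$ for $t\ge s$. The map $x\mapsto U_t^{-\top}x$ carries the quadratic form of $P_s$ to that of $P_t$ and does not increase lengths. By the Courant–Fischer formula, positive eigenvalues do not decrease and negative eigenvalues do not increase.

Finally, $\frac d{dt}\log|\det P|=2\|R\|^2$ and $m^k\le|\det P|\le1$. ∎

### B.2 Two monotone quadratic forms

For $\Pi\in\mathcal G$ and $Z\in\mathbb S$, put $Y=(I-\Pi)Z\Pi$ and
$$Q^a_\Pi(Z)=\langle Y,AY-YA\rangle,\qquad Q^b_\Pi(Z)=\langle Y,AYA\rangle-\|YA\Pi\|^2+\|\Pi AY\|^2 .$$
Both forms satisfy $|Q_\Pi(Z)|\le3|Z|_\Pi^2$. If $\|Z\|,\|\tilde Z\|\le\mu$, both also satisfy
$$|Q_\Pi(Z)-Q_{\tilde\Pi}(\tilde Z)|\le C\mu\big(\|Z-\tilde Z\|+\mu\|\Pi-\tilde\Pi\|\big). \tag{9}$$

If the chain is lazy, we call every $\Pi$ *$a$-regular*. For a fixed $m>0$, we call $\Pi$ *$b$-regular* if the solution of (2) started at $\Pi$ has $\sigma_{\min}(P)\ge m$ and $\|R\|\le m/24$ for one unit of time.

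**Lemma 2.** Let $\Pi$ be regular of either type, and let $Q$ be the corresponding form. For $Z\in\mathbb S$ and $\tilde Z=DF(\Pi)^*Z$,
$$\big(|\tilde Z|_\Pi-|Z|_{F(\Pi)}\big)^2\le10\big(Q_\Pi(\tilde Z)-Q_{F(\Pi)}(Z)\big).$$

*Proof.* By (F1) and the Cauchy–Schwarz inequality, it suffices to prove $\|\Xi'\|^2\le10\,Q'$ along solutions of $\Xi'=H\Xi$. Put
$$K=B\Xi-\Xi P,\qquad \Gamma=R^\top\Xi,\qquad E=\Xi R^\top .$$
Then
$$\Xi'=KP+R(\Gamma+\Gamma^\top),\qquad BE=\Xi PR^\top+KR^\top,\qquad R\Gamma^\top=E^\top R. \tag{10}$$
The derivatives $P',B',R'$ are the negatives of those in (3).

*Type $a$.* Here $Q=\operatorname{tr}(\Xi^\top B\Xi)-\operatorname{tr}(\Xi^\top\Xi P)$. Differentiating and using (10),
$$\begin{aligned}\tfrac12Q'&=\langle K,\Xi'\rangle+\langle\Gamma,P\Gamma\rangle+\langle\Xi PR^\top,E\rangle\\&=\big[\langle K,KP\rangle+\langle K,E^\top R\rangle+\langle E,BE\rangle\big]+\langle\Gamma,P\Gamma\rangle+\langle K,R\Gamma-ER\rangle .\end{aligned}$$
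Apply $A-\frac13I\succeq0$ to the columns of $\Phi K^\top+\frac12WE$, and use $B\succeq\frac13I$. This shows that the bracket is at least $\frac13(\|K\|^2+\|E\|^2)$.

Also $P\succeq\frac13I$, and $R=W^\top(A-\frac23I)\Phi$ has operator norm at most $\frac13$. Therefore
$$Q'\ge\tfrac23\big(\|K\|^2+\|\Gamma\|^2+\|E\|^2-\|K\|\|\Gamma\|-\|K\|\|E\|\big)\ge\tfrac16\big(\|K\|^2+\|\Gamma\|^2\big).$$
Since $\|\Xi'\|^2\le(\|K\|+\frac23\|\Gamma\|)^2\le\frac{13}9(\|K\|^2+\|\Gamma\|^2)$, the claim follows.

*Type $b$.* Put $L=KP$, so that $Q=\langle\Xi,L\rangle+\|\Gamma\|^2$. We have $(P^2)'=-(P^2S+2PSP+SP^2)$ and $R^\top B\Xi=R^\top K+\Gamma P$. These give
$$\tfrac12\langle\Xi,L\rangle'=\langle L,\Xi'\rangle+\langle\Gamma,P\Gamma P\rangle-\langle L,ER\rangle+\|\Xi PR^\top\|^2,$$
$$\Gamma'=-PR^\top K-P\Gamma P+P^2\Gamma+R^\top L+S(\Gamma+\Gamma^\top).$$
The indefinite term $\langle\Gamma,P\Gamma P\rangle$ cancels in $Q'$. With $\mathcal E^2=\|L\|^2+\|P\Gamma\|^2+\|\Xi PR^\top\|^2$, we obtain
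$$\tfrac12Q'=\mathcal E^2+\langle L,2R\Gamma+R\Gamma^\top-ER\rangle-\langle K,RP\Gamma\rangle+\langle R\Gamma,R(\Gamma+\Gamma^\top)\rangle. \tag{11}$$

Clearly $\|K\|,\|\Gamma\|\le\mathcal E/m$. To bound $E$, split its rows in an eigenbasis of $B$.

- On eigenvalues of modulus at least $m/2$, the second identity in (10) bounds this part of $E$ by $4\mathcal E/m$.
- The other eigenvalues are at distance at least $m/2$ from those of $P$. So this part of $\Xi$ has norm at most $2\|K\|/m$, and this part of $E$ has norm at most $2\mathcal E/m$.

Thus $\|E\|\le6\mathcal E/m$. The three inner products in (11) total at most $12\|R\|\mathcal E^2/m\le\mathcal E^2/2$ in absolute value. Hence $Q'\ge\mathcal E^2$, while $\|\Xi'\|\le2\mathcal E$. ∎

### B.3 Trajectories are rarely trapped

We first isolate the change of variables.

**Lemma 3.** Let $z$ be a standard Gaussian vector in $\mathbb R^{d_0}$, and write points of $\mathbb R^d$ as $w=(z,x)$. Let $\mathcal F$ be a smooth map from an open subset of $\mathbb R^d$ to $\mathbb R^{d-d_0}$. Assume that $w\mapsto(z,\mathcal F(w))$ is injective with Jacobian determinant 1. Let $w(z)$ be the zero of $\mathcal F$ with first component $z$, where it exists.

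Let $\psi$ be a linear functional on $\mathbb R^d$, and let $\Lambda\ge1$, $\rho>0$. Suppose every $z$ in a Borel set $\mathcal B$ satisfies:

1. $\|z\|\le\Lambda$, $w(z)$ exists, and $|\psi(w(z))|\le\rho$;
2. $\mathcal F$ is defined and $\|D^2\mathcal F\|\le\Lambda$ within distance $1/\Lambda$ of $w(z)$;
3. $\mathcal D=D(\mathcal F,\psi)$ has a right inverse of norm at most $\Lambda$ at $w(z)$.

Then $\Pr(\mathcal B)\le192\,d\Lambda^3\rho$.

*Proof.* Where $\mathcal D$ is onto, let $\mathcal D^+=\mathcal D^*(\mathcal D\mathcal D^*)^{-1}$ and define the vector field $\xi=\mathcal D^+(0,1)$. Its flow preserves $\mathcal F$ and increases $\psi$ at unit speed.

For $z\in\mathcal B$, we have $\|\mathcal D^+\|\le2\Lambda$ within distance $1/(2\Lambda^2)$ of $w(z)$. For a directional derivative $\partial$,
$$\partial\mathcal D^+=-\mathcal D^+(\partial\mathcal D)\mathcal D^++(I-\mathcal D^+\mathcal D)(\partial\mathcal D)^*(\mathcal D\mathcal D^*)^{-1}.$$
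On that ball, therefore, $\|\xi\|\le2\Lambda$ and $|\operatorname{div}\xi|\le8d\Lambda^3$.

In the volume-preserving coordinates $(z,\mathcal F)$, the field $\xi$ has only $z$-components. The field that it induces on $\{\mathcal F=0\}$, parametrized by $z$, thus has the same divergence.

Run this induced flow for a time $\tau\le\tau_0=1/(32d\Lambda^3)$. For $z\in\mathcal B$, the point $w(z)$ moves by at most $1/(16\Lambda^2)$ and so stays in the ball. The logarithm of the Jacobian is at least $-1/4$. The logarithm of the Gaussian density changes by at most $1/8$. So the image of $\mathcal B$ has probability at least $\frac12\Pr(\mathcal B)$.

The images at the times $0,3\rho,6\rho,\dots\le\tau_0$ are disjoint, because $\psi\circ w$ takes disjoint ranges of values on them. There are at least $\tau_0/(3\rho)$ such images. Hence $\Pr(\mathcal B)\le6\rho/\tau_0$. ∎

We realize the initialization as $\Pi_0=\Pi(z):=z(z^\top z)^{-1}z^\top$, with $z\in\mathbb R^{n\times k}$ standard Gaussian. Let $\Lambda_0=4n^2/\delta$ and
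$$\Omega=\{\|z\|\le\Lambda_0,\ \sigma_{\min}(z)\ge1/\Lambda_0\}.$$
By Markov's inequality, the first condition fails with probability at most $\delta/4$. If the second fails, some column of $z$ is within $\sqrt k/\Lambda_0$ of the span of the others. This has probability at most $k^{3/2}/\Lambda_0\le\delta/4$. So $\Pr(\Omega)\ge1-\delta/2$.

Fix a spectral projector $J$, a type ($a$ or $b$), integers $0\le s_0<s$ and $\rho>0$. The *trap* $\mathcal T(s_0,s,\rho)$ is the event that the following three conditions hold.

- **(T1)** $\Pi_t$ is regular of the given type for all integers $s_0\le t<s$.
- **(T2)** $\omega(\Pi_s)\le\rho^2$.
- **(T3)** There are $u\in\operatorname{ran}J$ and $v\in\ker J$, of norm at most 1, such that $Z^\circ=uv^\top+vu^\top$ satisfies $|Z^\circ|_{\Pi_s}\ge1/2$ and $Q_{\Pi_s}(Z^\circ)\ge0$.

**Proposition 2.** There is an absolute constant $C_0$ with the following property. If (8) holds up to time $s$ with $\zeta\le\rho$, then
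$$\Pr\big(\Omega\cap\mathcal T(s_0,s,\rho)\big)\le\big(nse^{s_0}/\delta\big)^{C_0}\rho .$$

*Proof.* Put $\Theta=nse^{s_0}/\delta$. We may assume $\zeta\le\rho\le\Theta^{-C_0}$, since otherwise the bound is trivial. Treat $w=(z,X_0,\dots,X_s)$ as free variables, and set
$$\mathcal F(w)=\big(X_0-\Pi(z),\ X_1-F_\eta(X_0),\ \dots,\ X_s-F_\eta(X_{s-1})\big).$$
The map $w\mapsto(z,\mathcal F(w))$ is triangular with identity diagonal blocks. It is therefore injective with determinant 1, and $w(z)$ is the trajectory. Fix $z\in\Omega\cap\mathcal T$, and let $\psi(w)=\langle Z^\circ,X_s\rangle$.

*Step 1: a lower bound for the adjoint.* The adjoint of $D(\mathcal F,\psi)$ at $w(z)$ sends $(Z_0,\dots,Z_s,\alpha)$ to the vector with components
$$\Upsilon_{-1}=-D\Pi(z)^*Z_0,\qquad \Upsilon_t=Z_t-DF_\eta(X_t)^*Z_{t+1}\quad(0\le t<s),\qquad \Upsilon_s=Z_s+\alpha Z^\circ .$$
Define
$$\mu=\max_t\|Z_t\|,\qquad \chi_t=\|\Upsilon_t\|+\zeta\mu,\qquad \chi=\sum_{t=-1}^s\chi_t,\qquad h_t=|Z_t|_{\Pi_t},\qquad Q_t=Q_{\Pi_t}(Z_t).$$
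We claim that
$$\mu\le C^{s_0+1}s^3\Lambda_0\,\chi. \tag{12}$$
We may assume $\chi\le\mu$. By (8), $DF(\Pi_t)^*Z_{t+1}$ is within $\chi_t$ of $Z_t$, and $F(\Pi_t)$ is within $\zeta$ of $\Pi_{t+1}$.

Differentiating $\Pi(z)$ gives $(D\Pi(z)^*Z_0)\,z^\top=2(I-\Pi_0)Z_0\Pi_0$, so $h_0\le\Lambda_0\chi$. By (F1), $h_{t+1}\le C(h_t+\chi_t)$. Hence
$$h_t\le\nu:=C^{s_0+1}\Lambda_0\chi\qquad\text{for }t\le s_0.$$

For $s_0\le t<s$, Lemma 2 and (9) give
$$(h_t-h_{t+1})^2\le10\,(Q_t-Q_{t+1})+C\mu\chi_t .$$
At one end, $Q_{s_0}\le3\nu\mu$. At the other end, (T3) and (9) give $Q_s\ge-C\mu\chi$. Summing over $t$ and applying the Cauchy–Schwarz inequality yields
$$h:=\max_th_t\le\nu+C\sqrt{s\nu\mu}.$$

It remains to bound the normal parts. By (T3), $|\alpha|\le2(h+\chi)$, so $\|Z_s\|\le C(h+\chi)$. By (F2), the norm of the normal part grows by at most $C(h+\chi_t)$ from time $t+1$ to time $t$. Thus
$$\mu\le Cs\big(\nu+\sqrt{s\nu\mu}\big).$$
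This implies $\mu\le Cs^3\nu$, which is (12).

For large $C_0$, the contribution $(s+2)\zeta\mu$ to $\chi$ can be absorbed into the left side of (12). Also $|\alpha|\le2(\mu+\|\Upsilon_s\|)$. So the adjoint is bounded below by $1/\Lambda_1$, where $\Lambda_1=\Theta^{C}$ and $C$ does not depend on $C_0$. Equivalently, $D(\mathcal F,\psi)$ has a right inverse of norm at most $\Lambda_1$.

*Step 2: a fixed family of functionals.* The functional $\psi$ depends on $z$. We replace it by one of the $n^2$ functionals $\psi_{il}(w)=(JX_sJ^\perp)_{il}$.

Step 1 gives $\xi\in\ker D\mathcal F$ with $\psi(\xi)=1$ and $\|\xi\|\le\Lambda_1$. Since $\psi(w)=2u^\top JX_sJ^\perp v$, some $(i,l)$ has $|\psi_{il}(\xi)|\ge1/(2n)$. To invert $D(\mathcal F,\psi_{il})$, first solve the $\mathcal F$-equations by Step 1, and then add a multiple of $\xi$. This gives a right inverse of norm at most $5n\Lambda_1^2$.

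By (T2) and (8), $|\psi_{il}(w(z))|\le2\rho$. On $\Omega$, condition 2 of Lemma 3 holds with $\Lambda=\Theta^C$, by Appendix A.4 and the formula for $\Pi(z)$. The dimension is at most $n^2(s+2)$. Lemma 3 and a union bound over $(i,l)$ finish the proof. ∎

We verify (T3) as follows. Suppose $u\in\operatorname{ran}J$ and $\varphi\in\operatorname{ran}\Pi$ are unit vectors with $\|\Pi u\|,\|J\varphi\|\le\beta\le1/6$. Take $v=J^\perp\varphi$. Then $\|(I-\Pi)Z^\circ\Pi-u\varphi^\top\|\le3\beta$. So $|Z^\circ|_\Pi\ge1/2$, and
$$\begin{aligned}Q^a_\Pi(Z^\circ)&\ge u^\top Au-\varphi^\top A\varphi-C\beta,\\ Q^b_\Pi(Z^\circ)&\ge(u^\top Au)(\varphi^\top A\varphi)-\|\Pi A\varphi\|^2-C\beta .\end{aligned} \tag{13}$$

### B.4 Proof of Theorem 1

Take $J=J_{p,q}$, $\eta=0$ and traps of type $b$. Consider initializations with signature $(p,q)$ and $\sigma_{\min}(P_0)\ge m$, so that Lemma 1 applies. Put $r=c_1m^2\gamma^2$, where $c_1$ is a small absolute constant.

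*Step 1: capture.* Call the trajectory *captured* if
$$\theta_p\ge\lambda_p-\gamma/2\quad\text{and}\quad\theta_{p+1}\le\lambda_{n-q+1}+\gamma/2.$$
The first condition is omitted if $p=0$, and the second if $q=0$. By Lemma 1, capture is permanent.

After capture, $\theta_l(\theta_l-\lambda)\ge m\gamma/2$ for every $l$ and every eigenvalue $\lambda$ of $A$ on $\ker J$. So (6) gives $\dot g\ge m\gamma(k-g)$. Since $\|\Pi-J\|^2=2(k-g)$, it suffices to prove capture by time $T$.

*Step 2: before capture, $\|R\|\le r$ implies (T3).* Suppose $\theta_p<\lambda_p-\gamma/2$. The other case follows on replacing $A$ by $-A$, which does not change $Q^b$.

By interlacing, each eigenvalue of $A$ on $\operatorname{ran}J$ is at least $\lambda_p$ or at most $-m$. It is thus at distance at least $m\gamma/2$ from $\theta_p$, and (4) gives $\|J\varphi_p\|\le2r/(m\gamma)$.

Choose a unit vector $u\in\operatorname{ran}J_p$ orthogonal to $\varphi_1,\dots,\varphi_{p-1}$. By (4) again,
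$$\|\Pi u\|^2\le\sum_{l\ge p}\|J_p\varphi_l\|^2\le4r^2/\gamma^2 .$$
Apply (13) with $\varphi=\varphi_p$ and $\beta=2c_1m\gamma$. It gives
$$Q^b\ge\theta_p(\lambda_p-\theta_p)-C\beta\ge m\gamma/2-C\beta\ge0.$$

*Step 3: a long interval with $\|R\|\le r$ implies (T2).* Let $Y=WN\Phi^\top$. The nonzero blocks of the commutator $[A,Y]$ are $R^\top N$, $BN-NP$ and $-NR^\top$. By (5), those of $[J,Y]$ are $N^\top N$, $N(I-2M)$ and $-NN^\top$. Therefore
$$\|[J,Y]\|^2=\sum_ix_i(1-x_i)\big(1-2x_i(1-x_i)\big)\ge\omega/2 .$$
In an eigenbasis of $A$, the gap assumption gives $\|[A,Y]\|\ge\gamma\|[J,Y]\|$. Hence $\|BN-NP\|\ge(\gamma/\sqrt2-2r)\|N\|$, and so $\|\mathcal HN\|\ge0.6\,m\gamma\|N\|$.

By (3), $\dot{\mathcal H}$ has norm at most $Cr^2$. Differentiating $\omega$ twice with (7),
$$\ddot\omega=4\|\mathcal HN\|^2+2\langle N,\dot{\mathcal H}N\rangle\ge m^2\gamma^2\omega .$$
Suppose $\|R\|\le r$ on $[s-\tau,s+\tau]$. Since $\omega\le k/4$, comparison with the hyperbolic cosine gives
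$$\omega(\Pi_s)\le ke^{-m\gamma\tau}. \tag{14}$$

*Step 4: counting.* By (3), $\|\dot R\|\le2\|R\|$. If $\|R\|>x$ somewhere in a unit interval $[i,i+1]$, the integral of $\|R\|^2$ over that interval is at least $e^{-4}x^2$. By Lemma 1:

- fewer than $n_0=\lceil Ck(m\gamma)^{-5}\rceil$ unit intervals contain a time with $\|R\|>r$;
- fewer than $n_1=\lceil Ckm^{-3}\rceil$ unit intervals contain a time with $\|R\|>m/24$.

Let $\ell=\log(n/(m\gamma\delta))$. For each integer $s_0\ge0$, put $\tau=\lceil C_1(s_0+\ell)/(m\gamma)\rceil$. Define the *window* of $s_0$ to be $[s_0,s_0+2n_0\tau]$, and split it into $n_0$ blocks of length $2\tau$.

Consider the traps $\mathcal T(s_0,s,\sqrt k\,e^{-m\gamma\tau/2})$, where $s$ runs over the midpoints of the blocks. By Proposition 2, their total probability within $\Omega$ is at most
$$C_1^{C_0}\,e^{(C-C_1/2)(s_0+\ell)}\le\delta\,2^{-s_0-2},$$
provided $C_1$ is a large absolute constant. Summing over $s_0$, with probability at least $1-\delta$ none of these traps occurs. Assume this.

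Suppose the trajectory is not captured by the end of a window. Some block of that window has $\|R\|\le r$ throughout. Its midpoint satisfies (T2) by (14) and (T3) by Step 2. So (T1) must fail, and the window contains a unit interval in which $\|R\|$ exceeds $m/24$.

Now place windows end to end, with endpoints $0=t_0<t_1<\cdots$. The previous paragraph shows that capture occurs by time $t_{n_1}$. Since $t_{i+1}+\ell\le Ck(m\gamma)^{-6}(t_i+\ell)$, we have $t_{n_1}\le T$. ∎

### B.5 Proof of Corollary 1

If $\operatorname{rank}A\ge k$, then $\det(z^\top Az)$ is a nonzero polynomial in $z$. So $P_0$ is almost surely invertible. For each signature, let $\delta\to0$ and then $m\to0$ in Theorem 1. This proves part 1.

For part 2, each diagonal entry of $P_0$ has mean $\bar a$ and variance $2\|A-\bar aI\|^2/(n(n+2))\le2/n$. Conditioning on one column of $\Phi_0$ shows that each off-diagonal entry has second moment at most $1/(n-1)\le2/n$. By Markov's inequality, $\|P_0-\bar aI\|\le\bar a/2$ except with probability $8k^2/(n\bar a^2)$. Now apply Theorem 1. ∎

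### B.6 Proofs of Theorems 2 and 3

Take $J=J_j$ and traps of type $a$. For Theorem 3, take $j=k$.

*Step 1: the overlap increases.* Let $o_l=\|J\varphi_l\|^2$. Then
$$\varphi_l^\top J(A-\theta_l)\varphi_l=(1-o_l)\,\varphi_l^\top JA\varphi_l-o_l\,\varphi_l^\top J^\perp A\varphi_l\ge\gamma\,o_l(1-o_l).$$
The $o_l$ are the diagonal entries of $M$ in an orthonormal basis, so $\sum_lo_l(1-o_l)\ge\omega$. Since $\theta_l\ge1/3$, equation (6) gives, along the ODE,
$$\dot g\ge\tfrac23\gamma\,\omega\ge\tfrac13\gamma\operatorname{dist}(g,\mathbb Z). \tag{15}$$
Write $g_s,\omega_s$ for the values at $\Pi_s$. Combining (15) with $\dot\omega\ge-8\omega$ and (8), we get, for both the ODE and the algorithm,
$$g_{s+1}\ge g_s+2c_2\gamma\,\omega_s-\sqrt n\,\zeta,\qquad c_2=e^{-8}/3. \tag{16}$$

*Step 2: stalling is unlikely.* Put
$$\rho=(\gamma\delta/n)^{C_1},\qquad T_1=\lceil C_2\,\kappa\gamma^{-1}\log(1/\rho)\rceil .$$
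The absolute constant $C_2$ is fixed in Step 3, and $C_1$ is then chosen large. Assume $\sqrt n\,\zeta\le c_2\gamma\rho^2$, which is trivial for the ODE.

Suppose $g_s\le\kappa-1/2$ and $\omega_s\le\rho^2$ for some integer $s\ge1$. Then $x_\kappa<1/2$, since otherwise $\kappa-g_s\le2\omega_s<1/2$. It follows that $x_\kappa\le2\rho^2$.

The matrix $M$ and the restriction of $J\Pi_sJ$ to $\operatorname{ran}J$ have the same $\kappa$ largest eigenvalues. So there are unit vectors $\varphi\in\operatorname{ran}\Pi_s$ and $u\in\operatorname{ran}J$ with $\|J\varphi\|,\|\Pi_su\|\le\sqrt2\rho$. By (13), $Q^a\ge\gamma-C\rho\ge0$. Thus $\mathcal T(0,s,\rho)$ occurs.

By Proposition 2, the probability that this happens for some $1\le s\le T_1$ is at most
$$\delta/2+T_1(nT_1/\delta)^{C_0}\rho\le\delta .$$
Assume that it does not happen.

*Step 3: passing the saddles.* As long as $1\le s\le T_1$ and $g_s\le\kappa-1/2$, we have $\omega_s>\rho^2$. Then (16) gives
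$$g_{s+1}-g_s\ge c_2\gamma\,\omega_s\ge\tfrac12c_2\gamma\max\{\rho^2,\operatorname{dist}(g_s,\mathbb Z)\}.$$
Consider the passage of $g_s$ through $[i-\frac12,i+\frac12]$, for an integer $0\le i<\kappa$.

- Below $i-\rho^2$, the distance to $i$ shrinks by a factor $1-c\gamma$ per step.
- The interval $[i-\rho^2,i+\rho^2]$ is crossed in $C/\gamma$ steps.
- Above $i+\rho^2$, the distance to $i$ grows by a factor $1+c\gamma$ per step.

Each passage thus takes at most $C\gamma^{-1}\log(1/\rho)$ steps. With $C_2$ large enough, $g_s>\kappa-1/2$ for some $s\le T_1$.

*Step 4: the final phase.* Note that $g\le\kappa$ always. For the ODE, (15) now gives $\kappa-g_t\le\frac12e^{-\gamma(t-T_1)/3}$ for all $t\ge T_1$. This proves Theorem 2.

For the algorithm, put $T=T_1+\lceil(c_2\gamma)^{-1}\log(8/\varepsilon)\rceil$. The bound on $\eta$ ensures that $\zeta=CnT\eta$ satisfies
$$\sqrt n\,\zeta\le c_2\gamma\min(\rho^2,\varepsilon/16).$$
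Once $k-g_s<1/2$, inequality (16) gives
$$k-g_{s+1}\le(1-c_2\gamma)(k-g_s)+c_2\gamma\varepsilon/16 .$$
So $k-g_s$ stays below $1/2$, and $k-g_T\le\varepsilon/8$. Finally, $X_T=\Phi_{T/\eta}\Phi_{T/\eta}^\top$ and
$$\|X_T-J_k\|^2\le2\zeta^2+4(k-g_T)\le\varepsilon .$$
This proves Theorem 3. ∎

### B.7 Proof of Proposition 1

Partition the states into $k$ nonempty groups, and let $J$ average over each group. Then $A=(1-\gamma)I+\gamma J$ is a lazy chain with $J_k=J$ and $\gamma_k=\gamma$.

Put $\bar g=g/k$. By (6) and concavity,
$$\dot{\bar g}=\frac{2\gamma}k\sum_l\theta_l\,o_l(1-o_l)\le2\gamma\,\bar g(1-\bar g).$$
So $\log\frac{\bar g}{1-\bar g}$ grows at rate at most $2\gamma$.

Since $\mathbb E\bar g_0=k/n$, with probability at least $1/2$ we have $\bar g_0\le2k/n\le1/2$. The logarithm then starts at or below $\log(4k/n)$. On the other hand, $\|\Pi_t-J\|^2=2k(1-\bar g_t)\le\varepsilon$ forces it to be at least $\log(k/\varepsilon)$. This requires $2\gamma t\ge\log(n/(4\varepsilon))$. ∎

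### B.8 Proof of Corollary 2

Put $\beta=\varepsilon/(4k)$ and fix $l\le k$. If no $j\ge l$ has $\gamma_j\ge\beta/n$, then $\theta_l\ge\lambda_n\ge\lambda_l-\beta$ at all times.

Otherwise take the first such $j$, so that $\lambda_j\ge\lambda_l-\beta$. Apply Theorem 2 to this $j$ with failure probability $\delta/k$. At the stated times it gives $\kappa-g\le\beta$, where $\kappa=\min(j,k)\ge l$.

Since $M$ has rank at most $\kappa$, its $\kappa$ largest eigenvalues are all at least $1-\beta$. Unit vectors $\varphi$ in the corresponding $\kappa$-dimensional subspace of $\operatorname{ran}\Pi_t$ satisfy $\varphi^\top A\varphi\ge(1-\beta)\lambda_j$. By the Courant–Fischer formula, $\theta_l\ge\lambda_l-2\beta$.

In both cases $\theta_l^2\ge\lambda_l^2-4\beta$. A union bound and a sum over $l$ complete the proof. ∎
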